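\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Light tails: an elementary proof of the Gibbs conditional principle
under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_1^n$ be the sum of $n$ i.i.d.\ nonnegative random variables
$X_1,\dots,X_n$, and let $a_n\to\infty$. For a class of regular light tailed
densities, and under a growth condition on $a_n$, Broniatowski and Cao showed
that the distribution of $X_1$ given $(S_1^n=na_n)$ is approximated in
variation norm by the tilted distribution with mean $a_n$. We prove this
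theorem using only convexity and the inequalities of Jensen, Chebyshev and
Pinsker. The proof needs no growth condition. It applies to every bounded
density on $\mathbb{R}_+$ which, near infinity, lies between two positive
multiples of $e^{-G}$, with $G$ convex and $G(x)/x\to\infty$. It also covers
the conditioning event $(S_1^n\geq na_n)$.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a nonnegative unbounded random
variable with density $p$, and set $S_1^n:=X_1+\dots+X_n$. We are concerned
with the distribution of one summand under an extreme deviation of the sum,
that is, when $S_1^n/n$ is held at a level $a_n$ which tends to infinity.

Assume that $\phi(t):=E\exp tX_1$ is finite for all $t$. The function
$m:=(\log\phi)'$ is then continuous and strictly increasing, and it tends to
infinity. For $a>EX_1$ the tilted density with mean $a$ is
\begin{equation}\label{tilt}
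\pi^a(x):=\frac{e^{tx}}{\phi(t)}\,p(x),\qquad\text{where } m(t)=a .
\end{equation}
Write $p_a$ for the density of $X_1$ given $(S_1^n=na)$. For fixed $a$, the
Gibbs conditional principle says that $p_a$ approaches $\pi^a$ as
$n\to\infty$; see \cite{Zabell,DF,DZ}. The main result of Broniatowski and Cao
\cite[Theorem 4.3]{BC} is its extension
\begin{equation}\label{main}
\lim_{n\to\infty}\int\left|p_{a_n}(x)-\pi^{a_n}(x)\right|dx=0
\end{equation}
to sequences $a_n\to\infty$, under the regularity and growth conditions
recalled in Example \ref{exBC} below.

Their proof rests on two theorems, established in \cite{BC12}. One is an
Abelian theorem for the first three cumulants of $\pi^a$, obtained by
Laplace's method. The other is an Edgeworth expansion for the triangular array
generated by $\pi^{a_n}$. Together they give a pointwise approximation, which
is upgraded to one in probability and then to (\ref{main}). Biret, Broniatowski
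and Cao \cite{BBC} use the same tools under other growth conditions. Earlier,
Diaconis and Freedman \cite{DF} had obtained an approximation uniform in the
level, for exponential families with uniform smoothness and moment properties;
their proof also uses Edgeworth expansions.

We prove (\ref{main}) without any normal approximation. Leave out the last
summand. Given $(S_1^n=na)$, the other $n-1$ have a joint density, and crude
estimates show that it is at most $e^{C\sqrt n}$ times the product of the
tilted densities, uniformly for large $a$. By Jensen's inequality, any factor
$e^{o(n)}$ forces the common marginal to be close to $\pi^a$. Since only crude
estimates are needed, regular variation and the growth condition play no role.

The last step is the entropy argument of Csisz\'ar \cite{Csiszar}, which was
designed for conditioning events of positive probability. It is standard for
lattice sums conditioned on their value; see Chleboun and Grosskinsky
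\cite{CG}, where a local limit theorem supplies the required lower bound.
Playing a subexponential lower bound against an exponential estimate is an
older idea, found in the ratio limit theorem of Chung and Erd\H{o}s \cite{CE}.
Our contribution is to make this scheme work for a point condition on
continuous variables, uniformly in the level and by elementary means. For a
fixed tilt and log-concave integer valued summands, Cator and Ferrari \cite{CF}
give a different approach, based on stochastic ordering.

Section \ref{SecHyp} gives the hypothesis on $p$ and checks that it follows
from those of \cite{BC}. Section \ref{SecBounds} contains two bounds, from
which (\ref{main}) is deduced in Section \ref{SecGibbs}. Section \ref{SecExc}
treats the event $(S_1^n\geq na_n)$. The Appendix, on which nothing else
depends, recovers the pointwise statements that served as intermediate steps
in \cite{BC}.

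\section{Notation and hypotheses}\label{SecHyp}

We work under the following hypothesis.

\medskip\noindent\textbf{(H)} The density $p$ vanishes on $(-\infty,0)$ and
\[
p(x)=w(x)e^{-G(x)},\qquad x\in\mathbb{R}_+=[0,\infty),
\]
where $G$ is continuous and convex, $G(x)/x\to\infty$ as $x\to\infty$, and,
for some constants $K\geq1$ and $x_0\geq0$,
\[
w\leq K\ \text{ on }\mathbb{R}_+,\qquad w\geq 1/K\ \text{ on }[x_0,\infty).
\]

\begin{ex}\label{exBC}
\textbf{The densities of \cite{BC}.} There $p$ is bounded and proportional to
$e^{-g+q}$ on $\mathbb{R}_+$, with $g(x)/x\to\infty$. Put $h:=g'$. The
hypotheses of \cite[Section 2]{BC} include the bound
$|q(x)|\leq(xh(x))^{-1/2}$ for large $x$, and they place $h$ in one of two
classes. In both, $\epsilon$ denotes a function tending to $0$ at infinity.
\begin{itemize}
\item In the class $R_\beta$, $\beta>0$, one has $h(x)>0$ and
$h'(x)=h(x)(\beta+\epsilon(x))/x$ for large $x$.
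\item In the class $R_\infty$, $h$ is increasing, and for large $t$ its inverse
$\psi$ satisfies $\psi'(t)=\psi(t)\epsilon(t)/t$, with $\epsilon(t)>0$ and
$t\epsilon'(t)/\epsilon(t)\to0$.
\end{itemize}
In either case there is $x_0$ such that, on $[x_0,\infty)$, $h$ is positive and
increasing and $|q|\leq1$. Let $G$ equal $g$ on $[x_0,\infty)$, and extend it
to $[0,x_0]$ by the tangent line at $x_0$. Then $w:=pe^G$ is a constant
multiple of $e^q$ on $[x_0,\infty)$, and it is bounded on $[0,x_0]$ because $p$
is. Hence (H) holds.

With $\psi$ the inverse of $h$ near infinity and $m(t_n)=a_n$, the growth
condition of \cite{BC} is
\begin{equation}\label{growth}
\frac{\psi(t_n)^2}{\sqrt{n\psi'(t_n)}}\longrightarrow0 .
\end{equation}
It will appear only at the end of the Appendix.
\end{ex}

\begin{ex}
\textbf{Less regular densities.} Hypothesis (H) also allows an oscillating
factor such as $w(x)\propto2+\sin x$, and a nearly linear exponent such as
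$G(x)=(1+x)\log(1+x)$.
\end{ex}

The letters $c$ and $C$ denote positive constants which may change from line
to line. They depend on $p$, and never on $n$ or $a$. The parameter $t$ is
always tied to $a$ by (\ref{tilt}), so that $t\to\infty$ as $a\to\infty$. As in
\cite{BC}, the conditional density is the one given by Bayes' formula,
\begin{equation}\label{cond}
p_a(y):=\frac{p(y)\,p^{*(n-1)}(na-y)}{p^{*n}(na)} .
\end{equation}

\section{Two bounds for the tilted distribution}\label{SecBounds}

\subsection{The tilted density at its own scale}

The first lemma adapts the usual level set estimates for log-concave functions.

\begin{lem}\label{LemScale}
Assume (H). There is $a_0>EX_1$ with the following property. For each
$a\geq a_0$ there is $\sigma=\sigma(a)>0$ such that the centered density
$u(z):=\sigma\pi^a(a+\sigma z)$ satisfies
\begin{equation}\label{ubounds}
u(z)\leq Ce^{-c|z|}\ \text{ for all }z,\qquad
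u(z)\geq c\ \text{ for }|z|\leq2 .
\end{equation}
\end{lem}

\begin{proof}
Let $b$ minimize $G(x)-tx$ on $\mathbb{R}_+$. This function is strictly
decreasing on any given interval $[0,y]$ once $t$ is large, so $b\to\infty$ as
$a\to\infty$. Choose $a_0$ such that $a\geq2x_0$ and $b\geq2x_0$ whenever
$a\geq a_0$. Put
\[
V(x):=G(x)-G(b)-t(x-b)\geq0,\qquad x\in\mathbb{R}_+,
\]
and let $\ell\in(0,\infty)$ be the length of the interval $I:=\{V\leq1\}$. Then
\begin{equation}\label{Vlow}
V(x)\geq\frac{|x-b|}{\ell}-1 .
\end{equation}
This is clear on $I$. For $x\notin I$ there is $y$ between $b$ and $x$ with
$V(y)=1$, and convexity gives $V(x)\geq|x-b|/|y-b|\geq|x-b|/\ell$.

Now $\pi^a=we^{-V}/N$ with $N:=\int we^{-V}$. By (\ref{Vlow}),
$N\leq2eK\ell$. The interval $(I+b)/2$ lies in $I\cap[x_0,\infty)$, so
$N\geq\ell/(2eK)$. Therefore
\begin{equation}\label{pibounds}
\pi^a\leq\frac{C}{\ell}\,e^{-V}\ \text{ on }\mathbb{R}_+,\qquad
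\pi^a\geq\frac{c}{\ell}\,e^{-V}\ \text{ on }[x_0,\infty).
\end{equation}
Let $\mathcal X$ have density $\pi^a$. From (\ref{Vlow}), (\ref{pibounds}) and
$Ve^{-V}\leq e^{-V/2}$ we get
\begin{equation}\label{moments}
|a-b|\leq E|\mathcal X-b|\leq C\ell,\qquad EV(\mathcal X)\leq C .
\end{equation}

Let $\mu$ be a median of $\mathcal X$, and set $d:=E|\mathcal X-\mu|$ and
$\sigma:=d/4$. We have $d\leq E|\mathcal X-b|\leq C\ell$, and $d\geq c\ell$
because $\pi^a\leq C/\ell$. The upper bound on $u$ now follows from
(\ref{Vlow})--(\ref{moments}).

The events $(\mathcal X<\mu)$ and $(\mathcal X>\mu)$ have probability $1/2$,
and the conditional means of $\mathcal X$ on them are $a-d$ and $a+d$. In
particular $a-d\geq0$. Jensen's inequality gives
$V(a\pm d)\leq2EV(\mathcal X)\leq C$, so $V\leq C$ on $[a-d,a+d]$. Moreover
$a-d/2\geq a/2\geq x_0$. By (\ref{pibounds}), $\pi^a\geq c/\ell$ on
$[a-d/2,a+d/2]$, which is the lower bound on $u$.
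\end{proof}

\subsection{A lower bound for the density of the sum}

Denote by $u_n$ the $n$-fold convolution of $u$, so that
\[
(\pi^a)^{*n}(na+\sigma z)=u_n(z)/\sigma .
\]
To bound it from below, we reserve about $\sqrt n$ summands to cancel the
fluctuation of all the others.

\begin{lem}\label{LemSum}
Assume (H). For $a\geq a_0$, $n\geq1$ and $|z|\leq1$,
\[
u_n(z)\geq e^{-C\sqrt n}.
\]
\end{lem}

\begin{proof}
Let $\gamma\in(0,1)$ be the lower bound for $u$ on $[-2,2]$ in
(\ref{ubounds}). For every $k\geq1$,
\[
u_k\geq\gamma^k\quad\text{on }[-k,k].
\]
This follows by induction, since for $|z|\leq k+1$ the intervals $[z-2,z+2]$
and $[-k,k]$ share a segment of length $1$.

The variance $v$ of $u$ is at most $C$, by (\ref{ubounds}). Take
$k:=1+\lceil\sqrt{2vn}\,\rceil\leq C\sqrt n$ and $|z|\leq1$. If $n\leq k$, then
$u_n(z)\geq\gamma^n\geq\gamma^k$. Otherwise let $T$ have density $u_{n-k}$. It
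is centered with variance at most $vn$, so Chebyshev's inequality gives
\[
u_n(z)=Eu_k(z-T)\geq\gamma^kP(|T|\leq k-1)\geq\gamma^k/2 . \qedhere
\]
\end{proof}

\section{The Gibbs conditional principle under extreme events}\label{SecGibbs}

\subsection{From the joint density to its marginal}

The next lemma is the form of Csisz\'ar's argument \cite{Csiszar} that we need.
It uses Pinsker's inequality: for probability densities $\rho$ and $\nu$,
\[
\Big(\int|\rho-\nu|\Big)^2\leq2\int\rho\log\frac{\rho}{\nu}.
\]

\begin{lem}\label{LemEnt}
Let $\nu$ be a probability density. Suppose that $Y_1,\dots,Y_j$ all have
density $\rho$, and have a joint density bounded by
$M\nu(y_1)\cdots\nu(y_j)$. Then
\[
\int|\rho-\nu|\leq\sqrt{\frac{2\log M}{j}} .
\]
\end{lem}

\begin{proof}
Integrating the bound gives $\rho\leq M\nu$ a.e. Put $r:=\rho/\nu$, with $r:=0$
where $\nu=0$. Then $r\log r$ is essentially bounded, so $\log r(Y_i)$ is
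integrable. By Jensen's inequality,
\[
j\int\rho\log r=E\log\prod_{i=1}^jr(Y_i)\leq\log E\prod_{i=1}^jr(Y_i)
\leq\log\Big(M\Big(\int r\nu\Big)^j\Big)=\log M .
\]
Pinsker's inequality concludes the proof.
\end{proof}

\subsection{Approximation in variation norm}

\begin{thm}\label{ThmMain}
Assume (H). For all $n\geq2$ and all $a\geq a_0$,
\[
\int|p_a(x)-\pi^a(x)|\,dx\leq Cn^{-1/4}.
\]
In particular (\ref{main}) holds for every sequence $a_n\to\infty$.
\end{thm}

\begin{proof}
Write $s:=x_1+\dots+x_{n-1}$. Given $(S_1^n=na)$, the vector
$(X_1,\dots,X_{n-1})$ has density
\begin{equation}\label{joint}
\frac{p(na-s)}{p^{*n}(na)}\prod_{i=1}^{n-1}p(x_i)
=\frac{\pi^a(na-s)}{(\pi^a)^{*n}(na)}\prod_{i=1}^{n-1}\pi^a(x_i).
\end{equation}
The two sides agree because tilting multiplies numerator and denominator by the
same factor $e^{tna}/\phi(t)^n$. Each marginal of (\ref{joint}) is $p_a$. By
Lemmas \ref{LemScale} and \ref{LemSum}, the denominator is positive and
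\[
\frac{\pi^a(na-s)}{(\pi^a)^{*n}(na)}\leq\frac{\sup u}{u_n(0)}
\leq e^{C\sqrt n}.
\]
Apply Lemma \ref{LemEnt} with $\nu=\pi^a$, $j=n-1$ and $M=e^{C\sqrt n}$.
\end{proof}

By Example \ref{exBC}, this contains Theorem 4.3 of \cite{BC}.

\subsection{Other conditioning events}

In this subsection only, the $X_i$ have a density $p$ on $\mathbb{R}^d$. Let
$f:\mathbb{R}^d\to\mathbb{R}$ be measurable. Let $\pi_f^a$ be the density
proportional to $e^{tf}p$, with $t$ chosen so that $\int f\pi_f^a=a$. The
following statement contains Theorem 4.4 of \cite{BC}.

\begin{cor}
Assume that $f(X_1)$ has a density $p_f$ satisfying (H). Then, for all large
$a$ and all $n\geq2$, the density of $X_1$ given $(f(X_1)+\dots+f(X_n)=na)$ is
within $Cn^{-1/4}$ of $\pi_f^a$ in $L^1(\mathbb{R}^d)$.
\end{cor}

\begin{proof}
The conditional density is $p(x)\,p_f^{*(n-1)}(na-f(x))/p_f^{*n}(na)$. This
equals $r(f(x))\pi_f^a(x)$, where $r$ is the ratio of the conditional density
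of $f(X_1)$ to its tilted density $\nu$. The image of $\pi_f^a$ under $f$ is
$\nu$. Hence the $L^1$ distance equals $\int|r-1|\nu$, and Theorem
\ref{ThmMain} applies to $p_f$.
\end{proof}

\section{The principle under exceedances}\label{SecExc}

Let $p_{\geq a}$ be the density of $X_1$ given $(S_1^n\geq na)$.

\begin{thm}\label{ThmExc}
Assume (H). There is $a_1$ such that, for all $n\geq2$ and all $a\geq a_1$,
\[
\int|p_{\geq a}(x)-\pi^a(x)|\,dx\leq Cn^{-1/4}.
\]
\end{thm}

\begin{proof}
Keep the notation of the proof of Lemma \ref{LemScale}. For large $a$ we have
$b\geq1/t$ and $G(b)\geq G(0)$. By convexity $G\leq G(b)$ on $[0,b]$, so
$V(x)\leq t(b-x)$ there. Thus $\ell\geq1/t$, and $t\sigma\geq c$.

Tilting as in (\ref{joint}), the density of $(X_1,\dots,X_{n-1})$ given
$(S_1^n\geq na)$ is
\[
\frac{\int_0^\infty e^{-ty}\,\pi^a(na+y-s)\,dy}
{\int_0^\infty e^{-ty}\,(\pi^a)^{*n}(na+y)\,dy}\ \prod_{i=1}^{n-1}\pi^a(x_i).
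\]
The numerator is at most $C/(t\sigma)$. By Lemma \ref{LemSum}, the range
$0\leq y\leq\sigma$ contributes at least
$e^{-C\sqrt n}(1-e^{-t\sigma})/(t\sigma)$ to the denominator. Since
$t\sigma\geq c$, the fraction is at most $e^{C\sqrt n}$, and Lemma \ref{LemEnt}
applies as before.
\end{proof}

In particular, let $a_n\to\infty$, and let $B_n$ be Borel sets with
$\liminf\int_{B_n}p_{\geq a_n}>0$. Then
$\int_{B_n}p_{\geq a_n}=(1+o(1))\int_{B_n}\pi^{a_n}$, which is the conclusion
of Theorem 5.2 of \cite{BC}.

\section{Appendix}

The proof of (\ref{main}) given above bypasses Theorems 4.1 and 4.2 of
\cite{BC}, which concern the ratio $p_a/\pi^a$ at a fixed point and at a random
point. They too follow from Lemma \ref{LemScale}, if one allows Fourier
inversion. This also improves the rate in Theorem \ref{ThmMain} to the order
$1/n$ familiar from \cite{Zabell,DF}.

\subsection{A pointwise bound}

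\begin{prop}\label{PropLocal}
Assume (H). There is $n_0$ such that, for $n\geq n_0$, $a\geq a_0$ and
$y\in\mathbb{R}$,
\[
|p_a(y)-\pi^a(y)|\leq\frac Cn\Big(1+\frac{(y-a)^2}{\sigma^2}\Big)\pi^a(y).
\]
\end{prop}

\begin{proof}
With $z:=(y-a)/\sigma$, tilting in (\ref{cond}) gives
$p_a(y)=\pi^a(y)\,u_{n-1}(-z)/u_n(0)$. Let $\chi$ be the characteristic
function of $u$. By (\ref{ubounds}), $c\leq v\leq C$, the third absolute moment
of $u$ is at most $C$, and $\int|\chi|^2=2\pi\int u^2\leq C$. Since
$u\geq\gamma$ on $[-2,2]$,
\[
|\chi(\xi)|\leq1-4\gamma+4\gamma\,\frac{|\sin2\xi|}{|2\xi|}
\leq e^{-c\min(\xi^2,1)} .
\]
Hence $\int_{|\xi|>1}|\chi|^{n-1}\leq Ce^{-cn}$ for $n\geq3$, and Fourier
inversion applies to the continuous densities $u_{n-1}$ and $u_n$.

For $|\xi|\leq1$, Taylor's formula gives
$|\chi(\xi)-e^{-v\xi^2/2}|\leq C|\xi|^3$, whence
\[
|\chi(\xi)^n-e^{-nv\xi^2/2}|\leq Cn|\xi|^3e^{-c(n-1)\xi^2}.
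\]
Integrating, $|u_n(0)-(2\pi nv)^{-1/2}|\leq C/n$. So $u_n(0)\geq c/\sqrt n$ for
$n\geq n_0$.

Next, $\int\chi^{n-1}\chi'=0$, because $\chi^n$ vanishes at infinity. Therefore
\[
2\pi\big(u_{n-1}(-z)-u_n(0)\big)
=\int\chi(\xi)^{n-1}\Big[e^{i\xi z}-\chi(\xi)+\frac{iz}{v}\chi'(\xi)\Big]d\xi .
\]
The bracket and its first derivative vanish at $\xi=0$. The bracket and its
second derivative are bounded by $C(1+z^2)$. Thus the integral has modulus at
most
\[
C(1+z^2)\int|\chi(\xi)|^{n-1}\min(\xi^2,1)\,d\xi\leq C(1+z^2)\,n^{-3/2}.
\]
Divide by $u_n(0)$.
\end{proof}

\subsection{The local statements of Broniatowski and Cao}

Let $a=a_n\to\infty$, and let $Y_1$ have density $p_a$. Proposition
\ref{PropLocal} and (\ref{ubounds}) give
\[
\int|p_a-\pi^a|\leq\frac Cn,\qquad
E\Big|\frac{p_a(Y_1)}{\pi^a(Y_1)}-1\Big|
\leq\frac Cn\int(1+z^2)^2u(z)\,dz\leq\frac Cn .
\]
The second bound contains Theorem 4.2 of \cite{BC}, together with the order
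$o_P(1/\sqrt n)$ stated in its proof.

Theorem 4.1 of \cite{BC} asserts that $p_a(y)=\pi^a(y)(1+o(1))$ for fixed $y$,
in the setting of Example \ref{exBC} and under (\ref{growth}). By Proposition
\ref{PropLocal} it suffices to show that $a^2/(n\sigma^2)\to0$.

Here $b=\psi(t)$ for large $t$. The formulas in Example \ref{exBC} show that
$\psi'$ is regularly varying, with index $1/\beta-1$ in the class $R_\beta$ and
$-1$ in the class $R_\infty$. Hence $\tau:=\psi'(t)^{-1/2}$ is $o(t)$, and
\[
\delta:=\psi(t+\tau)-\psi(t)\sim\tau\psi'(t)=1/\tau .
\]
On $[b,b+\delta]$ we have $V'=h-t\leq\tau$, so
$V(b+\delta)\leq\tau\delta\leq2$ for large $t$. By (\ref{Vlow}),
$\delta\leq3\ell$, and therefore $\sigma^2\geq c\,\psi'(t)$. Also
$a\leq\psi(t)+C\sigma$ by (\ref{moments}). Consequently
\[
\frac{a^2}{n\sigma^2}\leq\frac Cn+C\,\frac{\psi(t)^2}{n\psi'(t)},
\]
which tends to $0$ by (\ref{growth}), since $\psi(t)\to\infty$.

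\end{document}
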